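\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\dB}{d_{\mathrm{B}}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\begin{document}

\title{The Exponent of Quantum Advantage in\\ Single-Message Shuffle-Private Hypothesis Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study hypothesis testing from classical data in the one-round, single-message shuffle model of differential privacy. Each of $n$ data providers applies the same mechanism and sends one message through an anonymizing shuffler. We determine, up to logarithmic factors, the largest saving in providers that quantum messages can bring. For any fixed $\epsilon>0$ and inverse-polynomial $\delta$ at most a small constant times $n^{-2}$, the answer is a $5/2$-th power. We construct binary composite testing problems that $n$ providers solve by sending $O(\log n)$ qubits each, whereas every classical protocol in this model needs $\Omega(n^{5/2}/\log^{16}n)$ providers. Conversely, every binary testing problem solved with $n$ quantum messages can be solved with $O(n^{5/2})$ classical messages, even under pure local differential privacy. This bound does not depend on the alphabet size, the message dimension, or the collector's measurement. The separating mechanism covers a pure state with noise that is weakened on a small, data-dependent subspace.
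\end{abstract}

\section{Introduction}

A collector who wants to learn from sensitive data pays for privacy with additional samples. Under local differential privacy (LDP) \cite{KLNRS,DJW}, each provider randomizes its own record before releasing it, and this price can be high. It is therefore natural to ask how much of it can be avoided by releasing quantum states, when the data themselves remain classical.

This question has been studied under quantum LDP (QLDP). Quantum states do not help for binary data \cite{YH}, but for larger alphabets there are QLDP mechanisms with no classical counterpart \cite{Y20}. Nam, Park, Lee, and Bae \cite{NPLB} gave the first advantage in an inference task. They showed that depolarized symmetric informationally complete states improve the error exponents of certain tests on alphabets of size $3$ to $9$, and they asked about more general hypotheses. Yoshida \cite{Y26} found the optimal exponents of these tests as $\epsilon\to0$, and the resulting gain is a factor between $3/2$ and $2$. The same gain can be realized with shared entanglement and classical communication \cite{JNL}. An advantage in the different setting of two-party differential privacy appears in \cite{AK}.

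Classically, a standard way to reduce the price of LDP is to pass the messages through a shuffler, which hides who sent what \cite{Prochlo,CSUZZ,EFMRTT}. Each provider may then add much less noise \cite{BBGN,FMT}. The single-message shuffle model differs from the setting of \cite{NPLB} only in this anonymizing step and in imposing $(\epsilon,\delta)$-privacy on its output. Its classical limitations are well studied \cite{CSUZZ,BBGN,GGKPV}.

We show that in this model the quantum advantage is polynomial at a fixed privacy level, and we find its exact exponent. For fixed $\epsilon$ and inverse-polynomial $\delta\le c_0/n^2$, where $c_0$ is an absolute constant, there are binary tests for which $n$ quantum messages do the work of $n^{5/2}/\mathrm{polylog}(n)$ classical ones. No binary test allows them to do the work of more than $O(n^{5/2})$. The tests attaining the exponent are constructed for this purpose. The protocol that solves them uses no shared entanglement and no joint measurement of messages. To our knowledge, neither a separation nor a general classical simulation was previously known for quantum messages in the shuffle model.

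Both results come from one feature of quantum privacy. Covering a classical distribution by a noise distribution costs the \emph{largest} ratio between the two. Covering a pure state $|\Psi\rangle$ by a noise operator $D$ costs $\langle\Psi|D^{-1}|\Psi\rangle$, which is an \emph{average} of inverse noise levels. The noise can thus be made very weak in a few directions at almost no cost, and the collector can look for a rare signal in those directions. Our mechanism does this. Our simulation rests on an operator inequality that limits how far the effect can be pushed.

Several ingredients come from earlier work. Splitting the providers into holders of a key and holders of data follows \cite{KLNRS,JMR}. The signal is a Gaussian relative of the hidden matching problem \cite{BJK}, and we analyze it by hypercontractivity as in \cite{GKKRW}. Hiding a vector in a random subspace is inspired by \cite{KR}. The passage between shuffle privacy and local privacy adapts the classical arguments of \cite{CSUZZ,FMT}. The simulation uses the smoothing of Datta and Renner \cite{DR} and U-statistics \cite{Hoeffding} of unbiased state estimates, as classical shadows do \cite{HKP}. Its variance analysis is an Efron--Stein decomposition of an observable, in the spirit of \cite{BOW}.

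Section~\ref{sec:pre} collects preliminaries, Section~\ref{sec:form} defines the problem, and Section~\ref{sec:main} states the results. Section~\ref{sec:Q} presents the hypotheses and the quantum mechanism. Section~\ref{sec:C} gives the classical lower bound and the tools for classical simulation. The theorems are derived in Section~\ref{sec:thm}, the propositions are proved in Section~\ref{sec:pf}, and Section~\ref{sec:conc} discusses what remains open.

\section{Preliminaries}\label{sec:pre}

\subsection{Notations}
Hilbert spaces of messages are finite-dimensional, and logarithms are natural. An \emph{effect} is an operator $\Lambda$ with $0\le\Lambda\le I$. We write $\|\cdot\|$ and $\|\cdot\|_{\mathrm F}$ for the operator and Frobenius norms, $X_+$ for the positive part of a Hermitian matrix, and $\Pi_U$ for the projection onto a subspace $U$. For a projection $\Pi$, let $\Pi^\perp=I-\Pi$. A matrix $A\in\mathbb R^{k\times2k}$ is identified with a vector $|A\rangle\in\mathbb R^k\otimes\mathbb R^{2k}$. The positive constants $c,C$, and those implicit in $O(\cdot)$, depend at most on $\epsilon$ unless stated otherwise.

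\subsection{Local privacy and shuffle privacy}
A \emph{mechanism} $T$ assigns a state $T_x$ on a Hilbert space $\calH$ to each record $x\in\calX$. It is \emph{classical} if all $T_x$ are diagonal in one basis, and we then write it as a conditional distribution $q(y|x)$. For a distribution $P$ on $\calX$, let $\rho_P=\E_{x\sim P}T_x$.

\begin{definition}
A mechanism is $\epsilon$-QLDP if $T_x\le e^\epsilon T_{x'}$ for all $x,x'$. A classical $\epsilon$-QLDP mechanism is called $\epsilon$-LDP.
\end{definition}

The shuffler permutes the $n$ message registers uniformly at random. On a dataset $\mathbf x\in\calX^n$, the collector receives
\begin{equation}
\omega(\mathbf x)=\frac1{n!}\sum_{\pi}T_{x_{\pi(1)}}\otimes\cdots\otimes T_{x_{\pi(n)}}.
\end{equation}

\begin{definition}
A mechanism is \emph{$(\epsilon,\delta)$-shuffle private for $n$ providers} if
\begin{equation}
\Tr\Lambda\omega(\mathbf x)\le e^\epsilon\Tr\Lambda\omega(\mathbf x')+\delta
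\end{equation}
for every effect $\Lambda$ on $\calH^{\otimes n}$ and all $\mathbf x,\mathbf x'$ differing in one entry.
\end{definition}

For classical mechanisms this is the usual definition \cite{CSUZZ}. An $\epsilon$-QLDP mechanism is $(\epsilon,0)$-shuffle private for every $n$.

\subsection{Standard inequalities}
The Bures distance between positive semidefinite matrices is
\[
\dB(A,B)=\min\{\|X-Y\|_{\mathrm F}:XX^*=A,\ YY^*=B\}.
\]
It is a metric \cite{BJL}, and $\dB(A,0)^2=\Tr A$. Concatenating factors gives
\begin{equation}\label{eq:subadd}
\dB(A+A',B+B')^2\le \dB(A,B)^2+\dB(A',B')^2 .
\end{equation}
For states, $\dB^2=2-2F$, where $F$ is the root fidelity. Multiplicativity of $F$ and the Fuchs--van de Graaf inequality \cite{Watrous} then give, for every effect $\Lambda$,
\begin{equation}\label{eq:copies}
\big|\Tr\Lambda(\rho^{\otimes n}-\tilde\rho^{\otimes n})\big|\le\sqrt{1-F^{2n}}\le\sqrt n\,\dB(\rho,\tilde\rho).
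\end{equation}

We use two forms of Gaussian hypercontractivity \cite[Ch.~11]{OD}. Let $G^{(j)}$ be the degree-$j$ Hermite component of a function $G$ of a standard Gaussian vector. Then $\|G^{(j)}\|_2\le(p-1)^{-j/2}\|G\|_p$ for $1<p\le2$. If $0\le G\le\Gamma$, $\E G=1$, and $\Gamma\ge e$, the choice $p=1+1/\log\Gamma$ yields
\begin{equation}\label{eq:level}
\|G^{(2l)}\|_2\le e(\log\Gamma)^l .
\end{equation}
Next, let $\xi,\xi'$ be jointly Gaussian standard vectors with $\E\,\xi\xi'^\top=tI$. For a set $Z$ of Gaussian measure $z$,
\begin{equation}\label{eq:sse}
\Pr[\xi\in Z,\ \xi'\in Z]\le z^{2/(1+|t|)}.
\end{equation}

\section{Problem formulation}\label{sec:form}

An \emph{$M$-ary testing problem} $\calP$ consists of a finite alphabet $\calX$ and $M\ge2$ disjoint sets of distributions on $\calX$, called hypotheses. The providers hold i.i.d.\ records drawn from a distribution $P$ in one of these sets.

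A \emph{protocol} with $n$ providers consists of a mechanism, used by every provider, and an $M$-outcome measurement of the shuffled messages. Both may depend on a public coin that is independent of the data. The protocol is \emph{$(\epsilon,\delta)$-private} if its mechanism is $(\epsilon,\delta)$-shuffle private for $n$ providers for every value of the coin. It \emph{solves} $\calP$ if it names the correct hypothesis with probability at least $2/3$ for every admissible $P$. It is \emph{classical} if its mechanism is classical. Message size and computation are unrestricted.

Put $c_0=220^{-4}$, and fix $\epsilon>0$ and $a\ge2$. Let $n_{\mathrm Q}(\calP)$ be the least $n$ for which an $(\epsilon,c_0n^{-a})$-private protocol with $n$ providers solves $\calP$. Let $n_{\mathrm C}(\calP)$ be the same quantity for classical protocols. The largest quantum advantage is described by
\begin{equation}
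\Phi(n)=\sup\{n_{\mathrm C}(\calP):\calP\text{ binary},\ n_{\mathrm Q}(\calP)\le n\}.
\end{equation}
The supremum runs over all finite alphabets, so even the finiteness of $\Phi(n)$ needs proof.

\begin{remark}
Both kinds of protocols give the same guarantee. The privacy condition covers all datasets, including those outside the hypotheses, and all joint measurements. Anything a collector computes from the quantum messages is $(\epsilon,\delta)$-differentially private in the ordinary sense.
\end{remark}

\section{Summary of main results}\label{sec:main}

The first theorem is the separation.

\begin{theorem}\label{thm:sep}
Fix $\epsilon>0$. For every sufficiently large integer $k$, there is a binary testing problem $\calP_k$ with the following properties.
\begin{enumerate}
\item For all $\delta\in(0,1/2]$ and $n\ge Ck^2\log^3k\,\log(1/\delta)$, an $(\epsilon,\delta)$-private protocol with $n$ providers solves $\calP_k$. It has messages of dimension $O(k^2)$, uses no public coin, and measures the messages adaptively, one at a time.
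\item If an $(\epsilon,\delta)$-private classical protocol with $m$ providers solves $\calP_k$ and $\delta\le1/(100m)$, then $m\ge ck^5/\log^6k$.
\end{enumerate}
\end{theorem}

The second theorem applies to every testing problem.

\begin{theorem}\label{thm:sim}
Fix $\epsilon>0$. Suppose that an $(\epsilon,\delta)$-private protocol with $n$ providers solves an $M$-ary testing problem, and that $\delta\le c_0/n^2$. Then the problem is solved by a classical protocol with at most $Cn^{5/2}\log M$ providers whose mechanism is $\epsilon$-LDP.
\end{theorem}

\begin{corollary}\label{cor:main}
For fixed $\epsilon>0$ and $a\ge2$, and all sufficiently large $n$,
\begin{equation}
c\,\frac{n^{5/2}}{\log^{16}n}\le\Phi(n)\le Cn^{5/2},
\end{equation}
where $c$ may also depend on $a$. In particular, $\log\Phi(n)/\log n\to5/2$.
\end{corollary}

\section{Proposed quantum mechanism}\label{sec:Q}

We first work with real-valued records. They are rounded to a finite alphabet in Section~\ref{sec:thm}. Throughout, $k$ is large and
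\begin{equation}\label{eq:R}
\Gamma=k^{11},\qquad r_1=\lceil1125\log^2k\rceil,\qquad r_2=\lceil11\log(2\Gamma)\rceil,\qquad R=r_1r_2=O(\log^3k).
\end{equation}

\subsection{Choice of hypotheses}
A \emph{key} is a triple $w=(u,\tilde u,Q)$, where $u,\tilde u\in\mathbb R^k$ are orthonormal and $Q$ is a $k\times k$ signed permutation matrix. Set
\begin{equation}
V=uu^\top-\tilde u\tilde u^\top,\qquad S=\begin{pmatrix}0&Q\\Q^\top&0\end{pmatrix},\qquad W=V\otimes S .
\end{equation}
Then $S^2=I$, $\Tr S=0$, and $\|W\|=1$. For $h\in\{+1,-1\}$, a sample from $P^{w,h}$ is one of the following.
\begin{itemize}
\item With probability $\frac12$, it is the \emph{key record} $w$.
\item With probability $\frac12(1-\frac1k)$, it is a \emph{background record} $(U,A)$. Here $U$ is uniform among the $R$-dimensional subspaces of $\mathbb R^k$ that contain $u$, and independently $|A\rangle\sim\mathcal N(0,I)$.
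\item With probability $\frac1{2k}$, it is a \emph{signal record} $(U,A)$. Here $U$ is a uniform $R$-dimensional subspace, and independently $|A\rangle\sim\mathcal N(0,I+hW/2)$.
\end{itemize}
Background and signal records carry no label telling them apart. The two hypotheses are $\{P^{w,+1}\}_w$ and $\{P^{w,-1}\}_w$.

\subsection{The mechanism}
For a record $x=(U,A)$, let
\begin{equation}
\Psi_x=\begin{cases}\Pi_U^\perp A/(4k)&\text{if }\|A\|\le4\sqrt k,\\0&\text{otherwise,}\end{cases}
\qquad
D_x=\frac1{2k^2}\Big(\Pi_U^\perp+\frac1k\Pi_U\Big)\otimes I_{2k}.
\end{equation}
For a key record, let $\Psi_x=0$ and define $D_x$ with $U=\operatorname{span}(u)$. In all cases,
\begin{equation}\label{eq:norms}
\|\Psi_x\|^2\le1/k,\qquad\|\Psi_x\|_{\mathrm F}^2\le1,\qquad\Tr D_x\le1 .
\end{equation}

Encode $Q$, together with a unit vector $\hat u$ within distance $k^{-3}$ of $u$, by $L=O(k\log k)$ bits. For a key record, let $\beta_x$ be the distribution on $\{1,\dots,L\}\times\{0,1\}$ that picks a uniform position and reports its bit, flipped with probability $1/4$. For other records, let $\beta_x$ be uniform. The proposed mechanism is
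\begin{equation}\label{eq:mech}
T^*_x=\tfrac14\big(|\Psi_x\rangle\langle\Psi_x|+D_x\big)\ \oplus\ \tfrac14\operatorname{diag}(\beta_x)\ \oplus\ t_x ,
\end{equation}
where the scalar $t_x\in[1/4,3/4]$ makes the trace equal to one. Its dimension is $2k^2+2L+1$.

Like the mechanism of \cite{NPLB}, $T^*$ adds noise to a pure state. Here, however, the noise is $k$ times weaker on the provider's own subspace $U$. Almost all providers have $u\in U$, so the direction $u$ is quiet, and the rare signal records can be detected there. Because $\Psi_x$ is spread over all directions, weakening the noise costs only a factor of order $R$ in the privacy ratio.

\begin{proposition}\label{prop:Q}
The mechanism $T^*$ satisfies $T_x^*\le5k^2R\,T^*_{x'}$ for all $x,x'$. For every $w$ and $h$, the collector can recover $h$ with probability at least $3/4$ from $O(k^2)$ of its messages, measured one at a time and without prior knowledge of $w$.
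\end{proposition}

The shuffler turns this weak local guarantee into a strong one. The cloning argument of \cite{FMT} carries over to quantum messages.

\begin{proposition}\label{prop:amp}
Let $\gamma>1$ and $\delta\in(0,1/2]$. If $T_x\le\gamma T_{x'}$ for all $x,x'$, then $T$ is $(\epsilon,\delta)$-shuffle private for $n$ providers whenever $n\ge C\gamma\log(1/\delta)$.
\end{proposition}

\section{Classical sample complexity}\label{sec:C}

Both directions start from the following observation, whose classical case is due to \cite{CSUZZ}.

\begin{lemma}\label{lem:one}
If $T$ is $(\epsilon,\delta)$-shuffle private for $n$ providers, then with $\gamma=ne^\epsilon$,
\begin{equation}\label{eq:one}
\Tr\Lambda T_x\le\gamma\Tr\Lambda T_{x'}+\delta\qquad\text{for all }x,x'\text{ and all effects }\Lambda .
\end{equation}
\end{lemma}
\begin{IEEEproof}
Measure $\{\Lambda,I-\Lambda\}$ on each register, and accept if $\Lambda$ occurs at least once. The acceptance probability is at least $\Tr\Lambda T_x$ on $(x,x',\dots,x')$ and at most $n\Tr\Lambda T_{x'}$ on $(x',\dots,x')$.
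\end{IEEEproof}

\subsection{Converse: classical lower bound}

\begin{proposition}\label{prop:lb}
An $(\epsilon,\delta)$-private classical protocol with $m$ providers and $\delta\le1/(100m)$ that tests $\{P^{w,+1}\}_w$ against $\{P^{w,-1}\}_w$ with error at most $1/3$ has $m\ge ck^5/\log^6k$.
\end{proposition}

The proof uses two lemmas, in which $G$ stands for the normalized likelihood of one classical message. The first says that a message carries little information about an unknown $W$. This accounts for a factor $k^3$.

\begin{lemma}\label{lem:signal}
Let $G:\mathbb R^{k\times2k}\to[0,\Gamma]$ have mean $1$ under $\mathcal N(0,I)$, and put
\[
\Delta_w(G)=\E_{\mathcal N(0,I+W/2)}G-\E_{\mathcal N(0,I-W/2)}G .
\]
For a uniformly random key, $\E_w\Delta_w(G)^2=O(k^{-3}\log^6k)$.
\end{lemma}

The second says that a classical message can almost never rule out a background record. Hence the rarity of signal records costs a further factor $k^2$, instead of the factor $k$ it would cost if they could be recognized.

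\begin{lemma}\label{lem:hide}
Let $G$ be a $[0,\Gamma]$-valued function of an $R$-dimensional subspace $U\subset\mathbb R^k$, with mean $1$ for uniform $U$. Then $\E[G(U)\mid U\ni u]\ge1/8$ for all unit vectors $u$ outside a set of measure at most $k^{-15}$.
\end{lemma}

\subsection{Achievability: classical simulation}

A classical mechanism with likelihood ratios at most $\gamma$ lies between $\sigma/\gamma$ and $\sigma$, where $\sigma(y)=\max_xq(y|x)$. Noncommuting states have no such maximum. Taking $\sigma=\gamma T_{x_0}$ gives only the ratio $\gamma^2$, and only when $\delta=0$. The next proposition shows that a perturbation of size $O(b)$ brings the ratio down to $O(\gamma/b)$.

\begin{proposition}\label{prop:sand}
Let $\calX$ be finite, $\gamma\ge1$, $0<b\le1/25$, and $\delta\le b^4$. If $T$ satisfies \eqref{eq:one}, then there are an operator $\sigma\ge0$ and states $\tilde T_x$ such that, for every $x$,
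\begin{equation}
\frac b{12\gamma}\,\sigma\le\tilde T_x\le\sigma,\qquad\dB(T_x,\tilde T_x)\le11b .
\end{equation}
\end{proposition}

This ratio controls the cost of classically predicting any joint measurement.

\begin{proposition}\label{prop:est}
Let $\calX$ be finite, and suppose that the states $T_x$ satisfy $\sigma/\Theta\le T_x\le\sigma$. Put $K=12\Theta/\tanh^2(\epsilon/2)$. There is an $\epsilon$-LDP mechanism with the following property. For every $n$, every effect $\Lambda$ on $\calH^{\otimes n}$, and every $m\ge nK$, some function of $m$ reports is, for all $P$, an unbiased estimator of $\Tr\Lambda\rho_P^{\otimes n}$ with variance at most $nK/m$.
\end{proposition}

With $n$ providers we have $\gamma=ne^\epsilon$, and \eqref{eq:copies} lets us take $b$ of order $n^{-1/2}$. The simulation therefore uses on the order of $n\gamma/b$, that is, $n^{5/2}$ reports.

\begin{remark}
The shuffler is essential to Theorem~\ref{thm:sep}. An $\epsilon$-QLDP mechanism satisfies the assumption of Proposition~\ref{prop:est} with $\sigma=e^\epsilon T_{x_0}$ and $\Theta=e^{2\epsilon}$. At fixed $\epsilon$, such a mechanism saves at most a constant factor in any binary test.
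\end{remark}

\section{Proof of the optimal quantum advantage}\label{sec:thm}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:sep}]
The states $T^*_x$ lie in a compact set. Hence there are a finite set $\calX$ of records and a measurable rounding map into $\calX$ that moves each $T_x^*$ by at most $k^{-3}$ in trace distance. Let $\calP_k$ consist of the images of the two hypotheses under this map, and restrict $T^*$ to $\calX$.

By Propositions~\ref{prop:Q} and~\ref{prop:amp}, this mechanism is $(\epsilon,\delta)$-shuffle private for the stated $n$. Shuffling leaves the i.i.d.\ state $\rho_P^{\otimes n}$ unchanged. The test in Proposition~\ref{prop:Q} uses only $O(k^2)$ messages, so rounding changes its success probability by $O(1/k)$. In particular, the rounded hypotheses are disjoint. This proves the first part.

A classical protocol for $\calP_k$, preceded by rounding, is an equally private classical protocol for the unrounded problem. Proposition~\ref{prop:lb} gives the second part.
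\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:sim}]
Draw the public coin, and let $T$ and $\{\Lambda_j\}_{j=1}^M$ be the resulting mechanism and measurement. By Lemma~\ref{lem:one}, Proposition~\ref{prop:sand} applies with $\gamma=ne^\epsilon$ and $b=1/(220\sqrt n)$. Let $\tilde\rho_P=\E_{x\sim P}\tilde T_x$. By \eqref{eq:subadd}, $\dB(\rho_P,\tilde\rho_P)\le11b$, so \eqref{eq:copies} gives
\[
\big|\Tr\Lambda_j(\rho_P^{\otimes n}-\tilde\rho_P^{\otimes n})\big|\le1/20 .
\]
Apply Proposition~\ref{prop:est} to $\tilde T$ with $\Theta=12\gamma/b$ and $m_0=\lceil400nK\rceil=O(n^{5/2})$ reports. The same reports give an estimate for every $j$, with standard deviation at most $1/20$. Clip these estimates to $[0,1]$, and call the whole procedure a run.

Averaged over the coin, the mean of the $j$-th clipped estimate is within $1/10$ of the probability that the original protocol outputs $j$. It is thus above $0.55$ for the true hypothesis and below $0.45$ for the others. By Hoeffding's inequality and a union bound, the largest average over $O(\log M)$ independent runs identifies the true hypothesis with probability at least $0.9$.

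It remains to make all providers use the same mechanism. Prepare twice as many runs as needed, each with its own public coin, and take $4m_0$ providers per run. Each provider chooses a run uniformly and appends its index to the report. This mechanism is $\epsilon$-LDP. A given run receives fewer than $m_0$ reports with probability at most $e^{-m_0}$. By Markov's inequality, at least half of the runs are complete with probability at least $0.99$, and the collector uses those.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{cor:main}]
The upper bound is Theorem~\ref{thm:sim} with $M=2$. For the lower bound, take $k=\lfloor c'\sqrt n/\log^2n\rfloor$ with a small $c'=c'(\epsilon,a)$. Theorem~\ref{thm:sep} gives $n_{\mathrm Q}(\calP_k)\le n$. Since $c_0m^{-a}\le1/(100m)$, it also gives $n_{\mathrm C}(\calP_k)\ge ck^5/\log^6k$, which is of order $n^{5/2}/\log^{16}n$.
\end{IEEEproof}

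\section{Proofs of Propositions}\label{sec:pf}

\subsection{Proof of Proposition~\ref{prop:Q}}

\subsubsection{Privacy}
Let $U'$ be the subspace used in $D_{x'}$, so $\dim U'\le R$. By \eqref{eq:norms},
\[
\langle\Psi_x|D_{x'}^{-1}|\Psi_x\rangle\le2k^2\big(\|\Psi_x\|_{\mathrm F}^2+k\|\Pi_{U'}\Psi_x\|_{\mathrm F}^2\big)\le2k^2(1+R).
\]
Hence $|\Psi_x\rangle\langle\Psi_x|\le2k^2(1+R)D_{x'}$. Also $D_x\le I/(2k^2)\le kD_{x'}$. On the last two blocks of \eqref{eq:mech}, all ratios are at most $3$. The claim follows from $2k^2(1+R)+k\le5k^2R$.

\subsubsection{Utility}
Let $\rho$ be the state of one message under $P^{w,h}$. The collector measures a first batch in the standard basis. For each position of the encoded key, the correct bit appears with probability $5/(32L)$ and the wrong bit with probability $3/(32L)$. By Chernoff's bound, majority votes over $O(L\log L)=o(k^2)$ messages recover $Q$ and $\hat u$ with probability $1-o(1)$.

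Consider the observable $J=uu^\top\otimes S$, extended by zero outside the first block. Its eigenvalues are $0$ and $\pm1$. We have $\Tr JD_x=0$ for all $x$, and $u^\top\Psi_x=0$ for key and background records. Only the pure parts of signal records therefore contribute to $\Tr J\rho$.

For a signal record, put $v=\Pi_U^\perp u$. If the cutoff on $\|A\|$ is ignored, then
\[
\E_A\langle\Psi_x|J|\Psi_x\rangle=\frac1{16k^2}\Tr\Big[(vv^\top\otimes S)\Big(I+\frac h2V\otimes S\Big)\Big]=\frac{h\,v^\top Vv}{16k}.
\]
Here $v^\top Vv=(1-\|\Pi_Uu\|^2)^2-(\tilde u^\top\Pi_Uu)^2$ lies between $1-3\|\Pi_Uu\|^2$ and $1$, and $\E\|\Pi_Uu\|^2=R/k$.

The covariance of $A$ is at most $\frac32I$. Standard Gaussian estimates \cite{Vershynin} give $\E\|A\|\le\sqrt{3/2}\,(\sqrt k+\sqrt{2k})<3\sqrt k$ and $\Pr[\|A\|>4\sqrt k]\le e^{-k/3}$. By Cauchy--Schwarz, the cutoff changes the expectation above by an exponentially small amount. Including the weights $\frac14$ and $\frac1{2k}$, we obtain
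\begin{equation}\label{eq:mean}
h\Tr J\rho=\frac{1-o(1)}{128k^2}.
\end{equation}

Next, $J^2=uu^\top\otimes I$. For key and background records, $\Tr J^2T^*_x=1/(4k^2)$. For signal records, \eqref{eq:norms} gives $\Tr J^2T_x^*\le\frac14(\frac1k+\frac1k)$. Thus
\begin{equation}\label{eq:second}
\Tr J^2\rho\le\frac1{2k^2}.
\end{equation}
Replacing $u$ by $\hat u$ changes \eqref{eq:mean} and \eqref{eq:second} by $O(k^{-3})$. The collector measures $\hat u\hat u^\top\otimes S$ on each of $Ck^2$ further messages and outputs the sign of the sum. By Chebyshev's inequality, this sign equals $h$ with probability at least $0.9$ for large $C$. \hfill$\blacksquare$

\subsection{Proof of Proposition~\ref{prop:amp}}

Let two datasets differ only in their first entries, $x$ and $x'$. For $i\ge2$ there is a state $\tau_i$ with
\[
T_{x_i}=\frac1{2\gamma}T_x+\frac1{2\gamma}T_{x'}+\Big(1-\frac1\gamma\Big)\tau_i .
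\]
Regard provider $i$ as choosing one of these three components at random. Let $N$ and $N'$ count the providers who send $T_x$ and $T_{x'}$ in this way, including the first provider.

Given $(N,N')$, the remaining providers form a uniform subset of $\{2,\dots,n\}$ of size $n-N-N'$, under either dataset. This subset and the two counts determine the shuffled state. Thus the collector's state is obtained from $(N,N')$ by the same channel under both datasets.

By the multinomial formula, the likelihood ratio of $(N,N')$ between the datasets is $N/N'$. Under the first dataset, $N-1$ and $N'$ are each binomial with mean $(n-1)/(2\gamma)$. Chernoff's bound gives $\Pr[N>e^\epsilon N']\le\delta$ for $n\ge C\gamma\log(1/\delta)$, which proves the claim. \hfill$\blacksquare$

\subsection{Proof of Proposition~\ref{prop:lb}}

We may assume $m\le k^5$. Fix the public coin, let $q$ be the mechanism, and put $\gamma=me^\epsilon$ and $\nu=q(\cdot|x_0)$ for an arbitrary record $x_0$.

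We first bound the likelihoods. By Lemma~\ref{lem:one}, replacing $q(y|x)$ by $\min\{q(y|x),\gamma\nu(y)\}$ removes mass at most $\delta$. Redistribute this mass according to $\nu$, and then mix in $\nu$ with weight $1/(100m)$. The new mechanism has the form $\nu(y)g_y(x)$ with
\[
\frac1{100m}\le g_y(x)\le\gamma+1 .
\]
The law of the $m$ messages changes by at most $1/50$ in total variation.

Let $\mu$ be the law of $(U,A)$ with $U$ uniform and $A$ an independent standard Gaussian matrix. Define
\[
\pi(y)=\nu(y)\,\E_\mu g_y,\qquad G_y=g_y/\E_\mu g_y .
\]
Then $\pi$ is a probability distribution, and $0\le G_y\le100m(\gamma+1)\le\Gamma$ for large $k$. Let $G_{y,1}(U)$ and $G_{y,2}(A)$ be the $\mu$-averages of $G_y$ over $A$ and over $U$, respectively. Both have mean $1$ and are bounded by $\Gamma$.

Write $p_{w,h}$ for the law of one modified message under $P^{w,h}$. Only signal records depend on $h$, and background records give a lower bound on the total mass. Therefore
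\begin{align}
p_{w,+1}(y)-p_{w,-1}(y)&=\frac{\pi(y)}{2k}\,\Delta_w(G_{y,2}),\\
p_{w,+1}(y)+p_{w,-1}(y)&\ge\frac{\pi(y)}2\,\E[G_{y,1}(U)\mid U\ni u].
\end{align}
Consider
\[
\chi_w=\sum_y\frac{(p_{w,+1}(y)-p_{w,-1}(y))^2}{p_{w,+1}(y)+p_{w,-1}(y)} .
\]
If $u$ is outside the exceptional set of Lemma~\ref{lem:hide} for $G_{y,1}$, the $y$-th term is at most $4\pi(y)\Delta_w(G_{y,2})^2/k^2$. Otherwise it is at most $|p_{w,+1}(y)-p_{w,-1}(y)|\le\pi(y)\Gamma/k$. Averaging over a uniform key and using Lemma~\ref{lem:signal},
\begin{equation}
\E_w\chi_w\le O(k^{-5}\log^6k)+k^{-15}\,\Gamma/k=O(k^{-5}\log^6k).
\end{equation}

The squared Hellinger distance $\sum_y\big(\sqrt{p_{w,+1}(y)}-\sqrt{p_{w,-1}(y)}\big)^2$ is at most $\chi_w$ and is subadditive over products. Hence the total variation distance between the two laws of $m$ messages is at most $\sqrt{m\chi_w}$. Error at most $1/3$ forces its average over the key and the coin to be at least $1/3-2/50>1/4$. Jensen's inequality now gives $m\ge ck^5/\log^6k$. \hfill$\blacksquare$

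\begin{IEEEproof}[Proof of Lemma~\ref{lem:signal}]
For $|s|<1$, the density of $\mathcal N(0,1+s)$ relative to $\mathcal N(0,1)$ has the Hermite expansion $\sum_ls^l\mathrm{He}_{2l}/(2^ll!)$. Diagonalizing $W$, the relative density of $\mathcal N(0,I+sW)$ is therefore $\sum_{l\ge0}s^lf_l^w$, where $f^w_l$ has pure Hermite degree $2l$. Integrating the product of two such densities gives
\begin{equation}\label{eq:gen}
\sum_{l\ge0}z^l\langle f_l^w,f_l^{w'}\rangle=\det(I-zWW')^{-1/2},
\end{equation}
where primes refer to a second key $w'$. Let $\Sigma_l$ be the operator $g\mapsto\E_w\langle g,f_l^w\rangle f_l^w$. Since $\Delta_w(G)=2\sum_{l\text{ odd}}2^{-l}\langle G,f_l^w\rangle$,
\begin{equation}\label{eq:mink}
\big(\E_w\Delta_w(G)^2\big)^{1/2}\le2\sum_{l\text{ odd}}2^{-l}\|\Sigma_l\|^{1/2}\|G^{(2l)}\|_2 .
\end{equation}

For $l=1$, \eqref{eq:gen} gives $\langle f_1^w,f_1^{w'}\rangle=\frac12\Tr(VV')\Tr(SS')$. As $V$ and $S$ are independent, $\|\Sigma_1\|$ is half the product of the norms of their second-moment operators. The matrix $V$ has $\|V\|_{\mathrm F}^2=2$, and its law is invariant under orthogonal conjugation. This action is irreducible on the traceless symmetric matrices, whose dimension is at least $k^2/2$. So the first norm is at most $4/k^2$. The entries of $Q$ are centered and uncorrelated with variance $1/k$, so the second norm is $2/k$. Hence
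\begin{equation}\label{eq:S1}
\|\Sigma_1\|\le4k^{-3}.
\end{equation}

For larger $l$, we use the Hilbert--Schmidt bound $\|\Sigma_l\|^2\le\E\langle f_l^w,f_l^{w'}\rangle^2$, with $w,w'$ independent. Let $\Pi,\Pi'$ project onto the ranges of $V,V'$, and put $\varrho=\|\Pi\Pi'\|^2\le1$. The matrix $VV'$ has at most two nonzero eigenvalues $\alpha_1,\alpha_2$. They are also eigenvalues of $V(\Pi\Pi')V'(\Pi'\Pi)$, so $|\alpha_i|\le\varrho$. Moreover $\varrho\le\Tr\Pi\Pi'$, which is a sum of four squared inner products of independent uniform unit vectors. Hence $\E\varrho^{2l}=O(k^{-2\min\{l,15\}})$ uniformly in $l$.

Both diagonal blocks of $SS'$ have the spectrum of $QQ'^\top$, which is a uniform signed permutation matrix. If $\ell_1,\ell_2,\dots$ are its cycle lengths, the right-hand side of \eqref{eq:gen} equals
\[
\prod_{i=1}^2\prod_j\big(1\pm(z\alpha_i)^{\ell_j}\big)^{-1},
\]
with signs determined by the cycles. Its coefficients are dominated by those of $\prod_j(1-(z\varrho)^{\ell_j})^{-2}$. Evaluating the latter at $z\varrho=1/2$ gives
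\[
|\langle f_l^w,f_l^{w'}\rangle|\le(2\varrho)^l\prod_j(1-2^{-\ell_j})^{-2}.
\]
In a uniform permutation, the expected number of ways to choose $c_\ell$ cycles of each length $\ell$ is at most $\prod_\ell1/(\ell^{c_\ell}c_\ell!)$. Writing $(1-2^{-\ell})^{-4}=1+\theta_\ell$ and expanding the product, we get
\[
\E\prod_j(1-2^{-\ell_j})^{-4}\le\exp\Big(\sum_{\ell\ge1}\theta_\ell/\ell\Big)=O(1).
\]
The cycle lengths are independent of $\varrho$. Therefore, uniformly in $l$,
\begin{equation}\label{eq:Sl}
\|\Sigma_l\|=O\big(2^lk^{-\min\{l,15\}}\big).
\end{equation}

By \eqref{eq:level}, \eqref{eq:S1}, and \eqref{eq:Sl}, the terms of \eqref{eq:mink} with $l\le13$ sum to $O(k^{-3/2}\log^3k)$. For $l\ge15$, use $\|G^{(2l)}\|_2\le\sqrt\Gamma$. These terms sum to $O(k^{-15/2}k^{11/2})=O(k^{-2})$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:hide}]
Let $Z$ be any set of unit vectors of measure $z\ge k^{-15}$, and identify it with the cone it generates. It suffices to show that the average of $\E[G\mid U\ni u]$ over $u\in Z$ is at least $1/8$.

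For a matrix $\Xi$ with $k$ rows, define $X(\Xi)=z^{-1}\Pr_s[\Xi s\in Z]$, where $s$ is a uniform unit vector. First let $\Xi_1$ be a $k\times r_1$ standard Gaussian matrix. Then $\E X(\Xi_1)=1$. The inner product $t$ of two independent uniform unit vectors in $\mathbb R^{r_1}$ satisfies $\E e^{\lambda t}\le e^{\lambda^2/(2r_1)}$. By \eqref{eq:sse} and \eqref{eq:R},
\[
\E X(\Xi_1)^2\le\E\,z^{-2|t|}\le2\exp\Big(\frac{2\log^2(1/z)}{r_1}\Big)\le2e^{2/5}<3 .
\]
Since $e^{-x}\le1-x+x^2/2$ for $x\ge0$, it follows that $\E e^{-X(\Xi_1)/3}\le5/6$.

Now let $\Xi$ be a $k\times R$ standard Gaussian matrix. Multiply it on the right by an independent uniform orthogonal matrix, and cut the product into $r_2$ blocks $\Xi_1,\dots,\Xi_{r_2}$ of $r_1$ columns each. The blocks are independent standard Gaussian matrices, and $\E[X(\Xi_i)\mid\Xi]=X(\Xi)$. Jensen's inequality gives $\E e^{-r_2X(\Xi)/3}\le(5/6)^{r_2}$. Hence
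\[
\Pr[X(\Xi)\le1/4]\le\big(\tfrac56e^{1/12}\big)^{r_2}\le e^{-r_2/11}\le\frac1{2\Gamma}.
\]
Let $U$ be the column space of $\Xi$, and let $u=\Xi s/\|\Xi s\|$. By orthogonal invariance, $u$ is uniform and $U$ is uniform among the subspaces containing it. The average we seek is therefore
\[
\E[G(U)X(\Xi)]\ge\tfrac14\big(1-\Gamma\Pr[X(\Xi)\le1/4]\big)\ge\tfrac18 .
\]
\end{IEEEproof}

\subsection{Proof of Proposition~\ref{prop:sand}}

\subsubsection{An approximate two-sided bound}
Put $\lambda=b/(2\gamma)$. We claim that some $B\ge0$ satisfies
\begin{equation}\label{eq:approx}
\max_x\Tr(T_x-B)_++\max_{x}\Tr(\lambda B-T_{x})_+\le5b^2 .
\end{equation}
The left-hand side is continuous in $B$ and tends to infinity with $\Tr B$, so its minimum is attained. Since $\Tr X_+=\min\{\Tr Y:Y\ge0,\ Y\ge X\}$, the minimization is a strictly feasible semidefinite program. By strong duality, its value is the maximum of $s_1-s_2$, where
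\[
s_1=\sum_x\mu_x\Tr E_xT_x,\qquad s_2=\sum_{x'}\nu_{x'}\Tr F_{x'}T_{x'} .
\]
The maximum is over probability vectors $\mu,\nu$ and effects $E_x,F_{x'}$ such that
\[
\bar E:=\sum_x\mu_xE_x\ \le\ \lambda\bar F,\qquad\bar F:=\sum_{x'}\nu_{x'}F_{x'} .
\]

Fix a feasible point. Let $\Pi$ be the spectral projection of $\bar F$ onto $[b,1]$. Since $E_x\ge0$,
\begin{equation}\label{eq:pinch}
E_x\le2\Pi E_x\Pi+2\Pi^\perp E_x\Pi^\perp .
\end{equation}
For the second term, apply \eqref{eq:one} with a fixed record $x_0$ and use $\Pi^\perp\bar E\Pi^\perp\le\lambda bI$. This gives
\begin{equation}\label{eq:low}
\sum_x\mu_x\Tr\Pi^\perp E_x\Pi^\perp T_x\le\gamma\Tr\Pi^\perp\bar E\Pi^\perp T_{x_0}+\delta\le\frac{b^2}2+\delta .
\end{equation}

For the first term, let $N$ be the inverse of $\bar F$ on the range of $\Pi$ and zero on its complement. Then $0\le N\le I/b$ and $\sum_{x'}\nu_{x'}NF_{x'}=\Pi$. Define
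\[
\Lambda_{xx'}=F_{x'}NE_xNF_{x'},\qquad\text{so that}\qquad0\le\Lambda_{xx'}\le b^{-2}I .
\]
The map $X\mapsto X^*E_xX$ is operator convex, and $N\bar FN=N$. Therefore
\[
\Pi E_x\Pi\le\sum_{x'}\nu_{x'}\Lambda_{xx'},\qquad
\sum_x\mu_x\Lambda_{xx'}\le\lambda F_{x'}NF_{x'}\le\frac\lambda bF_{x'} .
\]
Applying \eqref{eq:one} to the effects $b^2\Lambda_{xx'}$, we obtain
\begin{equation}\label{eq:high}
\sum_x\mu_x\Tr\Pi E_x\Pi T_x\le\gamma\sum_{x,x'}\mu_x\nu_{x'}\Tr\Lambda_{xx'}T_{x'}+\frac\delta{b^2}\le\frac{s_2}2+\frac\delta{b^2}.
\end{equation}
Together, \eqref{eq:pinch}--\eqref{eq:high} give $s_1-s_2\le b^2+2\delta+2\delta/b^2\le5b^2$. This proves \eqref{eq:approx}.

\subsubsection{Making the bound exact}
Fix $x$, and put
\[
Y=(T_x-\lambda B)_+,\qquad Y'=(\lambda B-T_x)_+,\qquad\Delta=(T_x-B)_++Y' .
\]
Then $T_x+Y'=\lambda B+Y$, $Y\le B+\Delta$, and $\Tr\Delta\le5b^2$.

We smooth $Y$ as in \cite{DR}, leaving the summand $\lambda B$ untouched. Let $X=B^{1/2}(B+\Delta)^{-1/2}$, with the inverse taken on the support. This is a contraction, and $XYX^*\le B$. With $\bar X=(X+X^*)/2\le I$,
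\begin{align*}
\|(I-X)Y^{1/2}\|_{\mathrm F}^2&\le2\Tr(I-\bar X)Y\le2\Tr(I-\bar X)(B+\Delta)\\
&=2\Tr(B+\Delta)-2\Tr B^{1/2}(B+\Delta)^{1/2}\le2\Tr\Delta .
\end{align*}
The last step uses operator monotonicity of the square root.

Set $T'_x=\lambda B+XYX^*$, so that $\lambda B\le T'_x\le\frac32B$. By \eqref{eq:subadd} and the triangle inequality through $T_x+Y'$,
\[
\dB(T_x,T'_x)\le\sqrt5\,b+\sqrt{10}\,b\le5.5b .
\]
Comparing distances to $0$ gives $|\sqrt{\Tr T'_x}-1|\le5.5b$, and hence $\Tr T'_x\in[1/2,2]$. The state $\tilde T_x=T_x'/\Tr T'_x$ is within Bures distance $5.5b$ of $T_x'$, and $\frac\lambda2B\le\tilde T_x\le3B$. The proposition follows with $\sigma=3B$. \hfill$\blacksquare$

\subsection{Proof of Proposition~\ref{prop:est}}

\subsubsection{An unbiased private estimate of one state}
Restrict all operators to the support of $\sigma$. Give the Hermitian matrices the inner product $\Tr X\sigma^{-1/2}Y\sigma^{-1/2}$. Each $T_x$ has norm at most $1$, because $\sigma^{-1/2}T_x\sigma^{-1/2}\le I$. Let $e_1,\dots,e_d$ be an orthonormal basis of the traceless subspace, and fix a record $x_0$. The coordinate vector $\xi_x\in\mathbb R^d$ of $T_x-T_{x_0}$ has length at most $2$.

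For uniform $z\in\{\pm1\}^d$, consider the vectors $\E[z\varphi(z)]$, where $\varphi$ is odd and $|\varphi|\le1$. They form a compact convex set. Its support function is $\E|\langle z,\xi\rangle|$, which is at least $\|\xi\|/\sqrt3$ by Khintchine's inequality. So for every $x$ there is such a function $\varphi_x$ with $\E[z\varphi_x(z)]=\xi_x/(2\sqrt3)$.

With $t=\tanh(\epsilon/2)$, define the mechanism
\[
q(z|x)=2^{-d}\big(1+t\varphi_x(z)\big).
\]
It is $\epsilon$-LDP. Since $\varphi_x$ is odd, the second-moment matrix of the report is the identity. From a report $z$, the collector forms
\[
Z=T_{x_0}+\frac{2\sqrt3}t\sum_iz_ie_i .
\]
Write $\rho=\rho_P$. Then $\E Z=\rho$ and $\Tr Z=1$. For every Hermitian $H$, Bessel's inequality and $\sigma^{1/2}\le\Theta^{1/2}\rho^{1/2}$ give
\begin{equation}\label{eq:cov}
\operatorname{Var}(\Tr HZ)\le\frac{12}{t^2}\sum_i(\Tr He_i)^2\le\frac{12}{t^2}\Tr\big[(H\sigma^{1/2})^2\big]\le K\Tr\big[(H\rho^{1/2})^2\big].
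\end{equation}

\subsubsection{Estimating a joint measurement}
Averaging over permutations of the registers, we may assume that $\Lambda$ is symmetric. The estimator is
\[
\hat p=\binom mn^{-1}\sum_{i_1<\dots<i_n}\Tr\Lambda(Z_{i_1}\otimes\cdots\otimes Z_{i_n}).
\]
It does not depend on $P$, and $\E\hat p=\Tr\Lambda\rho^{\otimes n}$.

For the analysis, use the inner product $\Tr H\rho^{1/2}H'\rho^{1/2}$. The identity is a unit vector, and it lies in the kernel of the covariance form in \eqref{eq:cov}. Choose an orthonormal basis $H_0=I,H_1,\dots,H_d$ that diagonalizes this form, and put $\zeta_\alpha=\Tr H_\alpha Z$. Then $\zeta_0=1$, and the other $\zeta_\alpha$ are centered and uncorrelated, with variances at most $K$. Expand
\[
\Lambda=\sum_{\boldsymbol\alpha}c_{\boldsymbol\alpha}H_{\alpha_1}\otimes\cdots\otimes H_{\alpha_n},\qquad\sum_{\boldsymbol\alpha}c_{\boldsymbol\alpha}^2=\Tr\Big[\big(\Lambda(\rho^{1/2})^{\otimes n}\big)^2\Big]\le1 .
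\]
Let $|\boldsymbol\alpha|$ be the number of nonzero entries of $\boldsymbol\alpha$. In the Hoeffding decomposition of $\Tr\Lambda(Z_1\otimes\cdots\otimes Z_n)$, the components of order $j$ have total variance
\[
v_j=\sum_{|\boldsymbol\alpha|=j}c_{\boldsymbol\alpha}^2\prod_{i:\alpha_i\ne0}\operatorname{Var}\zeta_{\alpha_i}\le K^j\sum_{|\boldsymbol\alpha|=j}c_{\boldsymbol\alpha}^2 .
\]
The variance formula for U-statistics \cite{Hoeffding} and $nK\le m$ now yield
\[
\operatorname{Var}\hat p=\sum_{j=1}^n\frac{\binom nj}{\binom mj}\,v_j\le\sum_{j=1}^n\Big(\frac{nK}m\Big)^j\sum_{|\boldsymbol\alpha|=j}c_{\boldsymbol\alpha}^2\le\frac{nK}m .
\]
\hfill$\blacksquare$

\section{Conclusion \& Discussions}\label{sec:conc}

We determined the exponent of the largest quantum advantage for binary hypothesis testing in the one-round, single-message shuffle model. At fixed $\epsilon$ and inverse-polynomial $\delta\le c_0/n^2$, it equals $5/2$. Anonymity thus changes the scale of what quantum messages offer for private testing on classical data, from a constant factor to a polynomial one.

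The lower bound makes no claim about classical protocols with several rounds or several messages per provider. Our hypotheses rely on the key being learned only after the messages are sent, so they are not suited to an interactive lower bound. Theorem~\ref{thm:sim} bounds the advantage over those stronger classical models too, but the optimal exponent there may be smaller.

Two further questions remain. The restriction on $\delta$ in Theorem~\ref{thm:sim} comes from the term $\delta/b^2$ in \eqref{eq:high}, and we do not know whether the exponent stays $5/2$ when $n^{-2}\ll\delta\ll n^{-1}$. It would also be valuable to find a standard statistical task that attains the full exponent.

\begin{thebibliography}{99}
\bibitem{KLNRS} S.~P. Kasiviswanathan, H.~K. Lee, K.~Nissim, S.~Raskhodnikova, and A.~Smith, ``What can we learn privately?'' \emph{SIAM J. Comput.}, vol.~40, no.~3, 2011.
\bibitem{DJW} J.~C. Duchi, M.~I. Jordan, and M.~J. Wainwright, ``Local privacy and statistical minimax rates,'' in \emph{Proc. FOCS}, 2013.
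\bibitem{YH} Y.~Yoshida and M.~Hayashi, ``Classical mechanism is optimal in classical-quantum differentially private mechanisms,'' in \emph{Proc. ISIT}, 2020.
\bibitem{Y20} Y.~Yoshida, ``Mathematical comparison of classical and quantum mechanisms in optimization under local differential privacy,'' arXiv:2011.09960.
\bibitem{NPLB} S.-H. Nam, H.-Y. Park, S.-H. Lee, and J.~Bae, ``Quantum advantage in locally differentially private hypothesis testing,'' arXiv:2501.10152.
\bibitem{Y26} Y.~Yoshida, ``Optimal quantum locally differentially private mechanisms in the high-privacy regime,'' arXiv:2605.27278.
\bibitem{JNL} J.-H. Jung, S.-H. Nam, and S.-H. Lee, ``Quantum advantage in privacy-preserving hypothesis testing via entanglement-assisted classical communication,'' arXiv:2611.34029.
\bibitem{AK} D.~Alabi and E.~T. Khabiboulline, ``Quantum advantage for two-party differential privacy,'' arXiv:2610.02113.
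\bibitem{Prochlo} A.~Bittau \emph{et al.}, ``Prochlo: Strong privacy for analytics in the crowd,'' in \emph{Proc. SOSP}, 2017.
\bibitem{CSUZZ} A.~Cheu, A.~Smith, J.~Ullman, D.~Zeber, and M.~Zhilyaev, ``Distributed differential privacy via shuffling,'' in \emph{Proc. EUROCRYPT}, 2019.
\bibitem{EFMRTT} \'U.~Erlingsson, V.~Feldman, I.~Mironov, A.~Raghunathan, K.~Talwar, and A.~Thakurta, ``Amplification by shuffling: From local to central differential privacy via anonymity,'' in \emph{Proc. SODA}, 2019.
\bibitem{BBGN} B.~Balle, J.~Bell, A.~Gasc\'on, and K.~Nissim, ``The privacy blanket of the shuffle model,'' in \emph{Proc. CRYPTO}, 2019.
\bibitem{FMT} V.~Feldman, A.~McMillan, and K.~Talwar, ``Hiding among the clones: A simple and nearly optimal analysis of privacy amplification by shuffling,'' in \emph{Proc. FOCS}, 2021.
\bibitem{GGKPV} B.~Ghazi, N.~Golowich, R.~Kumar, R.~Pagh, and A.~Velingker, ``On the power of multiple anonymous messages: Frequency estimation and selection in the shuffle model of differential privacy,'' in \emph{Proc. EUROCRYPT}, 2021.
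\bibitem{JMR} M.~Joseph, J.~Mao, and A.~Roth, ``Exponential separations in local differential privacy,'' in \emph{Proc. SODA}, 2020.
\bibitem{BJK} Z.~Bar-Yossef, T.~S. Jayram, and I.~Kerenidis, ``Exponential separation of quantum and classical one-way communication complexity,'' in \emph{Proc. STOC}, 2004.
\bibitem{GKKRW} D.~Gavinsky, J.~Kempe, I.~Kerenidis, R.~Raz, and R.~de~Wolf, ``Exponential separations for one-way quantum communication complexity, with applications to cryptography,'' in \emph{Proc. STOC}, 2007.
\bibitem{KR} B.~Klartag and O.~Regev, ``Quantum one-way communication can be exponentially stronger than classical communication,'' in \emph{Proc. STOC}, 2011.
\bibitem{DR} N.~Datta and R.~Renner, ``Smooth entropies and the quantum information spectrum,'' \emph{IEEE Trans. Inf. Theory}, vol.~55, no.~6, 2009.
\bibitem{Hoeffding} W.~Hoeffding, ``A class of statistics with asymptotically normal distribution,'' \emph{Ann. Math. Statist.}, vol.~19, no.~3, 1948.
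\bibitem{HKP} H.-Y. Huang, R.~Kueng, and J.~Preskill, ``Predicting many properties of a quantum system from very few measurements,'' \emph{Nature Physics}, vol.~16, 2020.
\bibitem{BOW} C.~B\u{a}descu, R.~O'Donnell, and J.~Wright, ``Quantum state certification,'' in \emph{Proc. STOC}, 2019.
\bibitem{BJL} R.~Bhatia, T.~Jain, and Y.~Lim, ``On the Bures--Wasserstein distance between positive definite matrices,'' \emph{Expo. Math.}, vol.~37, no.~2, 2019.
\bibitem{Watrous} J.~Watrous, \emph{The Theory of Quantum Information}. Cambridge Univ. Press, 2018.
\bibitem{OD} R.~O'Donnell, \emph{Analysis of Boolean Functions}. Cambridge Univ. Press, 2014.
\bibitem{Vershynin} R.~Vershynin, \emph{High-Dimensional Probability}. Cambridge Univ. Press, 2018.
\end{thebibliography}

\end{document}
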